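# The shortest asymptotic 100% confidence interval for Shannon's entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact asymptotic minimax risk for estimating the differential entropy of a density on $\mathbb R^d$, when only the Fisher information and one moment are known to be bounded. For Fisher information at most $J$, second moment at most $M$ and $d\ge2$, the risk is equivalent to
$$\kappa_d\,(\sqrt{JM}-d)^{d/(d+1)}(n\log n)^{-1/(d+1)},$$
where $\kappa_d$ is given by a variational problem. An interval with this asymptotic half-length has coverage tending to 100%, and no honest interval of level above 50% is asymptotically shorter.

*AMS Subject Classification:* 62G05; 62G15; 62G20; 62C20; 94A17.

*Keywords:* Entropy; Certainty interval; Exact minimax constant; Fisher information.

## 1. Introduction and estimation

Let $X_1,X_2,\dots$ be independent observations from a density $f$ on $\mathbb R^d$. We wish to estimate the differential entropy
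$$H(f):=-\int f(x)\log f(x)\,dx,$$
with $0\log0=0$, and to say how far the estimate can be from the truth.

Surveys of this problem are given by Beirlant et al. (1997) and Devroye and Györfi (2021). Kernel estimators were studied uniformly in the bandwidth by Giné and Mason (2008) and by Bouzebda and Elhattab (2011). The latter authors, following Deheuvels and Mason (2004), proposed an *asymptotic 100% certainty interval* for $H(f)$, that is, a shrinking interval whose coverage tends to one. Their interval concerns compactly supported densities that stay away from zero. For other densities they discard the low values of the density estimate, and they note that this costs something in the rate. This raises the question of how short a certainty interval can be when the density may be arbitrarily small.

Some restriction is needed. No confidence interval of finite deterministic length is valid over a convex class on which $H$ is unbounded (Donoho, 1988; Pichler, Piantanida and Koliander, 2020). At the other extreme, enough regularity permits efficient root-$n$ estimation (Berrett, Samworth and Yuan, 2019). In between, the error is governed by the small values of $f$. For discrete distributions, Valiant and Valiant (2011), Jiao et al. (2015) and Wu and Yang (2016) found that the effective sample size is then $n\log n$. The work closest to ours is that of Han, Jiao, Weissman and Wu (2020), who obtained the rate $(n\log n)^{-s/(s+d)}+n^{-1/2}$ over Lipschitz balls of smoothness $s\le2$ on the cube. These rates are determined up to constant factors, so they do not identify a shortest interval.

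Our contribution is to find the minimax risk and the shortest certainty interval up to a factor $1+o(1)$. We know of no earlier exact asymptotics for entropy estimation outside the root-$n$ regime.

Several ideas are borrowed. Lepski, Nemirovski and Spokoiny (1999) introduced the method of approximating a nonsmooth functional, estimating the approximation without bias, and obtaining lower bounds by duality. Cai and Low (2011) obtained an exact constant in this way for the $\ell_1$ norm of bounded normal means. Orthogonal polynomials and duality are used in Poisson models by Orlitsky, Suresh and Wu (2016) and Polyanskiy and Wu (2019). Averaging over the positions of a box is the sliding method of Conlon, Lieb and Yau (1988).

Fix $q,J,M>0$. We denote by $\mathcal F$ the class of densities satisfying the following two conditions.

**(F.1)** $\sqrt f$ has a weak gradient, and $I(f):=4\int|\nabla\sqrt f|^2\le J$.

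**(F.2)** $m(f):=\int|x|^qf(x)\,dx\le M$.

The entropy is bounded on $\mathcal F$, from below by the logarithmic Sobolev inequality and from above by the maximum entropy principle. Put
$$\theta:=\frac d2+\frac dq,\qquad S:=J^{\frac q{q+2}}M^{\frac2{q+2}},\qquad S_0:=\inf_fI(f)^{\frac q{q+2}}m(f)^{\frac2{q+2}},\qquad D:=S-S_0,$$
where the infimum is over all densities. We assume throughout that $D>0$ and $\theta>1$. The second condition holds for every $q$ when $d\ge2$, and for $q<2$ when $d=1$.

Our estimator is built from the polynomials
$$c_k(\omega):=\sum_{r=0}^k\frac{(-\omega^2)^r}{(2r)!}\,\frac{k!}{(k-r)!},\qquad k=0,1,\dots$$
If $N$ is Poisson with mean $\lambda$, its factorial moments give
$$\mathbb E\,c_N(\omega)=\cos(\omega\sqrt\lambda).\tag{1.1}$$
Choose a frequency cutoff $\Omega\ge1$ and set, with $C_E$ denoting Euler's constant,
$$\widehat F(k):=4\int_0^\Omega\Big\{c_k(\omega)-1+\frac{k\omega^2}2\Big\}\frac{d\omega}{\omega^3}+(3-2C_E)k .$$
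For an integer $b\ge1$, let $\Lambda_b:=\{0,\dots,b-1\}^d$. Let $\mathcal G_b$ be the linear span of the functions
$$u\mapsto\prod_{j\in\Lambda_b}\cos(\xi_ju_j),\qquad\sum_j\xi_j^2\le1 .$$
For $G\in\mathcal G_b$, define $\widehat G\big((k_j)_{j\in\Lambda_b}\big)$ by replacing each factor $\cos(\xi_ju_j)$ by $c_{k_j}(\Omega\xi_j)$.

Next choose a bandwidth $h$, and let $C_j:=h(j+[0,1)^d)$ for $j\in\mathbb Z^d$. Let $\nu$ be Poisson with mean $n':=n-n^{2/3}$, independent of the data, and let $N_j$ count those of $X_1,\dots,X_\nu$ that fall in $C_j$. Given $G_z\in\mathcal G_b$, $z\in\mathbb Z^d$, of which finitely many are nonzero, put $t:=n'\Omega^2$ and
$$\widehat\Theta:=\log(th^d)-\frac1{n'}\sum_j\widehat F(N_j)+\frac1{tb^d}\sum_z\widehat G_z\big((N_{z+j})_{j\in\Lambda_b}\big).\tag{1.2}$$
Add a deterministic centering constant to $\widehat\Theta$, and let $\widetilde H$ be the projection of the result on $[\inf_{\mathcal F}H,\sup_{\mathcal F}H]$. The estimator is
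$$\widehat H_n:=\mathbb E\big[\widetilde H\,\mathbf 1\{\nu\le n\}\mid X_1,\dots,X_n\big].\tag{1.3}$$
This is an average over $\nu$ only, so it is a statistic.

Section 2 contains the results and Section 3 some open questions. All proofs are in Section 4.

## 2. Main results

We first describe the constant. For a finitely supported array $u=(u_j)_{j\in\mathbb Z^d}$ of nonnegative numbers, let
$$\Phi(u):=\sum_ju_j^2\log u_j^2,\qquad\mathcal E(u):=\sum_j\sum_{i=1}^d(u_{j+e_i}-u_j)^2,\qquad|u|^2:=\sum_ju_j^2 .$$
Arrays indexed by $\Lambda_b$ are extended by zero.

Two random vectors $U,V$ in $[0,\infty)^{\Lambda_b}$ are called *twins* if they have moments of all orders and $\mathbb EG(U)=\mathbb EG(V)$ for every $G\in\mathcal G_b$. For $A\ge1$, $a\in[0,1]$ and $\mu\ge0$, put $Q_\mu(u):=A\mathcal E(u)+\mu|u|^2$ and
$$p_{A,a,b}(\mu):=b^{-d}\sup_{\text{twins}}\mathbb E\big[\Phi(U)-\Phi(V)-aQ_\mu(U)-(1-a)Q_\mu(V)\big],$$
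$$W(A):=\sup_{b\ge1}\ \inf_{0\le a\le1}\int_{\mathbb R^d}p_{A,a,b}(|x|^q)\,dx .$$
Finally, for $\gamma>0$, let
$$L_n(\gamma):=\frac{1+\theta}2\left(\frac{c_*\,\gamma\,D^\theta}{\tau_*\,n\log n}\right)^{\frac1{1+\theta}},\qquad c_*:=\frac{(q/d)^{d/q}}{(2d)^{d/2}},\qquad\tau_*:=\frac{4\theta}{1+\theta}.$$

**Theorem 2.1.** *The limit $\Gamma:=\lim_{A\to\infty}A^{d/2}W(A)$ exists in $(0,\infty)$. It depends only on $d$ and $q$. With $L_n:=L_n(\Gamma)$, we have, for every $r\ge1$,*
$$\lim_{n\to\infty}\frac1{L_n}\,\inf_{T_n}\sup_{f\in\mathcal F}\big(\mathbb E_f|T_n-H(f)|^r\big)^{1/r}=1,$$
*where the infimum is over all estimators based on $X_1,\dots,X_n$.*

The same quantity $L_n$ is the half-length of the shortest interval.

**Theorem 2.2.** (i) *There is a sequence of estimators of the form (1.3) such that, for all $\varepsilon>0$ and $r>0$,*
$$\sup_{f\in\mathcal F}\mathbb P_f\big(|\widehat H_n-H(f)|>(1+\varepsilon)L_n\big)=O(n^{-r}).\tag{2.1}$$
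*In particular, for each $f\in\mathcal F$, the interval $\widehat H_n\pm(1+\varepsilon)L_n$ almost surely contains $H(f)$ for all large $n$.*

(ii) *Let $0\le\alpha<1/2$, and let $\mathcal I_n$ be any closed intervals computed from $X_1,\dots,X_n$ such that $\liminf_n\inf_{f\in\mathcal F}\mathbb P_f(H(f)\in\mathcal I_n)\ge1-\alpha$. Then, for every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F}\mathbb P_f\big(\operatorname{length}(\mathcal I_n)\ge2(1-\varepsilon)L_n\big)\ge1-2\alpha .$$

When $q=2$, the Cramér–Rao inequality gives $S_0=d$, with equality for centered isotropic Gaussian densities. We obtain the following special case.

**Corollary 2.3.** *Let $d\ge2$, $q=2$ and $JM>d^2$. Then Theorems 2.1 and 2.2 hold with*
$$L_n=\kappa_d\,\frac{(\sqrt{JM}-d)^{d/(d+1)}}{(n\log n)^{1/(d+1)}},\qquad\kappa_d:=\frac{d+1}{2d}\Big(\frac{(d+1)\Gamma}4\Big)^{1/(d+1)} .$$

Dropping the last sum in (1.2) gives a fully explicit interval, whose length is optimal up to a constant factor.

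**Proposition 2.4.** *Let $\overline\Gamma:=4(2/\pi^2)^{d/2}\int e^{-|x|^q}dx$. For each $\varepsilon>0$, the estimator (1.3) with all $G_z=0$, and with the parameters given in the proof, satisfies (2.1) once $\Gamma D^\theta$ is replaced by $\overline\Gamma S^\theta$ in $L_n$. Moreover $\Gamma\le\overline\Gamma$.*

The proofs are given in §4.

**Remark 2.5.** By Theorem 2.2, the shortest fixed-length intervals of levels 51% and 100% have the same length to first order. The reason is that the fluctuations of the optimal estimator are negligible compared with its worst-case bias.

**Remark 2.6.** For $q=2$, the class enters $L_n$ only through the deficit in the Cramér–Rao inequality. The least favorable densities consist of a nearly Gaussian central part and a faint, distant, rapidly varying cloud. The cloud uses whatever Fisher information and second moment the central part leaves over.

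## 3. Concluding remarks and future works

We have found the shortest certainty interval for the entropy over a class whose members may vanish, be unbounded, and have heavy tails. The condition $\theta>1$ cannot be removed. For $\theta\le1$ the rate in $L_n$ is $o(n^{-1/2})$, which is unattainable even in a smooth scale family.

We have no closed form for $\Gamma$, and the functions $G_z$ that attain it come from a duality argument. It would be useful to compute them. Our estimators use $J$ and $M$, and we do not know whether a point estimator can attain the exact constant without them. Exact constants for Hölder balls are not covered either, since our proof uses the additivity of (F.1) and (F.2) over disjoint regions.

## 4. Proofs

A dilation of the data adds a known constant to $H$ and leaves $S$ unchanged. We therefore assume $J=M=S$. We also use $H$, $I$ and $m$ for nonnegative functions that are not normalized. The functional $I$ is then homogeneous of degree one and subadditive. Constants $c,C$ never depend on $n$ or $f$, and $x_n\lesssim y_n$ means $x_n\le C(\log n)^Cy_n$.

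### Four lemmas

**Lemma 4.1.** *For every integer $k\ge0$:*

(a) $|c_k(\omega)|\le(2+|\omega|)e^{\omega^2/8}$ *for all real $\omega$;*

(b) $|c_{k+1}(\omega)-c_k(\omega)+\omega^2/2|\le C\omega^2\min(1,k\omega^2)$ *for $0\le\omega\le1$, with $C$ absolute;*

(c) $e^{-y^2}y^{2k}/k!=\int_{\mathbb R}w_k(\omega)\cos(\omega y)\,d\omega$, *where* $|w_k(\omega)|\le e^{-\omega^2/8}$.

Part (a) drives the upper bound and part (c) the lower bound. The constants match because the exponent $\omega^2/8$ is the same in both.

*Proof.* Let $\mathsf H_k$ be the Hermite polynomials for the weight $e^{-y^2}$. They satisfy $|\mathsf H_k(y)|\le(2^kk!)^{1/2}e^{y^2/2}$ (Indritz, 1961). Comparing coefficients gives $c_k(2y)=\mathsf H_{2k}(y)/\mathsf H_{2k}(0)$, where $|\mathsf H_{2k}(0)|=(2k)!/k!$. Hence $v(y):=e^{-y^2/2}c_k(2y)$ satisfies
$$v^2\le4^k\Big/\binom{2k}k\le2k+1,\qquad v''+(4k+1-y^2)v=0,\qquad v(0)=1,\quad v'(0)=0.$$
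The function $v'^2+(4k+1-y^2)v^2$ has derivative $-2yv^2$, so it never exceeds $4k+1$. If $2y^2\le4k+1$, it follows that $v^2\le2$ and $v'^2\le4k+1$. Otherwise $v^2\le2k+1\le y^2+1$. This proves (a), and shows that $|c_k'(\omega)|\le C\sqrt{k+1}$ on $[0,1]$.

Comparing coefficients again,
$$c_{k+1}(\omega)-c_k(\omega)=\frac{\omega\,c_{k+1}'(\omega)}{2(k+1)}=\sum_{r=1}^{k+1}\frac{(-\omega^2)^r}{(2r)!}\,\frac{r\,k!}{(k-r+1)!}.$$
The middle expression gives (b) when $k\omega^2>1$, and the series gives it when $k\omega^2\le1$.

For (c), Fourier inversion gives
$$w_k(\omega)=\frac{(-1)^k}{2\sqrt\pi\,4^kk!}\,\mathsf H_{2k}(\omega/2)\,e^{-\omega^2/4}.$$
Apply the bound on $\mathsf H_{2k}$ and $\binom{2k}k\le4^k$. ∎

We now split $y^2\log y^2$ into low and high frequencies. For $y\ge0$, put
$$F(y):=4\int_0^1\Big\{\cos\xi y-1+\frac{\xi^2y^2}2\Big\}\frac{d\xi}{\xi^3}+(3-2C_E)y^2,\qquad\psi(y):=4\int_1^\infty\frac{1-\cos\xi y}{\xi^3}\,d\xi .$$
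Changing the variable to $\xi y$ shows that $F(y)-\psi(y)=y^2\log y^2+\{F(1)-\psi(1)\}y^2$. Two integrations by parts give $F(1)=\psi(1)$. Thus
$$y^2\log y^2=F(y)-\psi(y).\tag{4.1}$$
Splitting the integral defining $\psi$ at $e^{\mu/2}$ gives
$$0\le\psi(y)\le\mu y^2+4e^{-\mu}\qquad(\mu\ge0).\tag{4.2}$$

Write $\Psi(u):=\sum_j\psi(u_j)$. Twins satisfy $\mathbb E\cos\xi U_j=\mathbb E\cos\xi V_j$ for $|\xi|\le1$. Hence $\mathbb EU_j^2=\mathbb EV_j^2$ and $\mathbb EF(U_j)=\mathbb EF(V_j)$, so that
$$\mathbb E[\Phi(U)-\Phi(V)]=\mathbb E[\Psi(V)-\Psi(U)].\tag{4.3}$$

Let $\varsigma$ be the convolution square of a smooth even density supported in $[-\frac12,\frac12]$, and put $s(y):=\int\cos(\zeta y)\varsigma(\zeta)\,d\zeta$. Then $0\le s\le s(0)=1$, and $s$ decreases faster than any power.

**Lemma 4.2.** *The function $p_{A,a,b}$ is nonincreasing, and $0\le p_{A,a,b}(\mu)\le4e^{-\mu}$. In particular $W(A)<\infty$. Moreover $\inf_{A\ge1}A^{d/2}W(A)>0$.*

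*Proof.* Monotonicity is clear. The lower bound follows by taking $U=V=0$, and the upper bound follows from (4.2) and (4.3).

Let $Y_+$ and $Y_-$ have densities on $[0,\infty)$ proportional to $s(y)(1\pm\cos3y)$. We have
$$\int_0^\infty s(y)\cos(3y)\cos(\xi y)\,dy=\tfrac\pi2\{\varsigma(\xi-3)+\varsigma(\xi+3)\}.$$
This is nonnegative, vanishes for $|\xi|\le2$, and is not identically zero. So $Y_+,Y_-$ are twins for $b=1$, and $\Delta_0:=\mathbb E[\psi(Y_-)-\psi(Y_+)]>0$.

Let $\chi$ be the unit vector on $\Lambda_b$ proportional to $\prod_i\sin\frac{\pi(j_i+1)}{b+1}$. It satisfies $\mathcal E(\chi)\le d\pi^2/b^2$. The product $\prod_j\cos(\xi_j\chi_jy)$ is an average of the functions $\cos(y\sum_j\pm\xi_j\chi_j)$, whose frequencies are at most $|\xi|$. Hence $Y_+\chi$ and $Y_-\chi$ are twins. Since $\Phi(y\chi)=y^2\log y^2+y^2\Phi(\chi)$, we get
$$p_{A,a,b}(\mu)\ge b^{-d}\big\{\Delta_0-(Ad\pi^2b^{-2}+\mu)\,\mathbb EY_+^2\big\}.$$
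With $b=\lceil C\sqrt A\rceil$ and $C$ large, this is at least $cA^{-d/2}$ for $\mu\le c$, uniformly in $A$ and $a$. ∎

**Lemma 4.3.** *Let $0<a<1$, $\mu>0$ and $\bar p>p_{A,a,b}(\mu)$. There is $G\in\mathcal G_b$ such that, for all $u,v\in[0,\infty)^{\Lambda_b}$,*
$$(\Psi-G)(v)-(\Psi-G)(u)\le b^d\bar p+aQ_\mu(u)+(1-a)Q_\mu(v).$$

*Proof.* Put
$$Z_G(u,v):=(\Psi-G)(v)-(\Psi-G)(u)-aQ_\mu(u)-(1-a)Q_\mu(v),\qquad z_*:=\inf_G\max Z_G .$$
Each $Z_G$ is continuous, vanishes at the origin, and tends to $-\infty$ at infinity. We must show that $z_*\le b^dp_{A,a,b}(\mu)$.

The set $\mathcal P_G$ of probability measures $\mathsf P$ with $\int Z_G\,d\mathsf P\ge z_*$ is tight and weakly closed, hence compact. Given $G_1,\dots,G_k$, all convex combinations of the $Z_{G_i}$ attain their maxima in one compact set, and these maxima are at least $z_*$. The minimax theorem on that set shows that $\bigcap_i\mathcal P_{G_i}$ is nonempty. Therefore some $\mathsf P$ belongs to every $\mathcal P_G$.

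Let $(U,V)$ have law $\mathsf P$. Then $\mathbb EZ_0(U,V)\ge z_*$, so $U$ and $V$ have second moments. Considering all real multiples of $G$ shows that $\mathbb EG(U)=\mathbb EG(V)$ for every $G\in\mathcal G_b$.

It remains to obtain higher moments. For small $\eta>0$, and conditionally on $U$, let $U'=(1-\eta b^{d/2})U$ with probability $\prod_js(\eta U_j)$, and let $U'=0$ otherwise. Define $V'$ in the same way. Both have moments of all orders. For $|\xi|\le1$, the function
$$\prod_js(\eta u_j)\cos\big((1-\eta b^{d/2})\xi_ju_j\big)$$
is an average of products of cosines whose frequency vectors have norm at most one. Thus $U',V'$ are twins, and (4.3) gives $\mathbb EZ_0(U',V')\le b^dp_{A,a,b}(\mu)$. Let $\eta\to0$ and use dominated convergence. ∎

The last lemma turns arrays into smooth functions. Let $K(x):=\prod_i(2\rho)^{-1}e^{-|x_i|/\rho}$ be the double exponential kernel of width $\rho\ge1$. Put
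$$K_j:=\mathbf 1_{j+[0,1)^d}*K,\qquad g_u:=\sum_ju_j^2K_j .$$

**Lemma 4.4.** *There is a constant $C_\rho$, depending only on $\rho$ and $d$, such that every finitely supported array $u\ge0$ satisfies*
$$I(g_u)\le4e^{1/\rho}\mathcal E(u),\qquad0\le H(g_u)+\Phi(u)\le C_\rho\,\mathcal E(u).$$

*Proof.* Let $K_{j,i}$ be the convolution of $K$ with the uniform law on the common face of the unit cells $j$ and $j+e_i$. Then
$$\partial_ig_u=\sum_j(u_{j+e_i}^2-u_j^2)K_{j,i},\qquad K_{j,i}\le e^{1/\rho}\min(K_j,K_{j+e_i}).$$
The Cauchy–Schwarz inequality and $(y+y')^2\le2y^2+2y'^2$ give
$$(\partial_ig_u)^2\le4e^{1/\rho}g_u\sum_j(u_{j+e_i}-u_j)^2K_{j,i}.$$
Divide by $g_u$, integrate and sum over $i$ to get the first claim.

For each $x$, the numbers $K_j(x)$ form a probability distribution on $\mathbb Z^d$. Let $\operatorname{Ent}_x(y):=\mathbb E[y\log y]-\mathbb Ey\log\mathbb Ey$ under this distribution. Since $\int K_j=1$,
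$$H(g_u)+\Phi(u)=\int\operatorname{Ent}_x(u^2)\,dx\ge0 .$$
Rothaus's lemma states that $\operatorname{Ent}((y+c)^2)\le\operatorname{Ent}(y^2)+2\mathbb Ey^2$ for every constant $c$ (Bakry, Gentil and Ledoux, 2014, Lemma 5.1.4). Also $y_j^2/\mathbb Ey^2\le1/K_j(x)$. For $x$ in the unit cell $l$, we take $y_j=u_j-u_l$ and obtain
$$\operatorname{Ent}_x(u^2)\le\sum_jK_j(x)\{2-\log K_j(x)\}(u_j-u_l)^2\le2\sum_j\sqrt{K_j(x)}\,(u_j-u_l)^2 .$$
Here $K_j(x)$ decreases exponentially in $|j-l|$. Moreover $\sum_l(u_{l+k}-u_l)^2\le\|k\|_1^2\,\mathcal E(u)$ for every $k\in\mathbb Z^d$. Integrating in $x$ finishes the proof. ∎

### The upper bound

**Proposition 4.5.** *Let $A\ge1$, $\gamma:=A^{d/2}W(A)$ and $\varepsilon>0$. There are estimators of the form (1.3) such that, for every $r>0$,*
$$\sup_{f\in\mathcal F}\mathbb P_f\Big(|\widehat H_n-H(f)|>(1+\varepsilon)\Big(1+\frac S{AD}\Big)L_n(\gamma)\Big)=O(n^{-r}).$$

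*Proof.* Write $W=W(A)$. Fix $\eta\in(0,1)$ and $0<\tau<\tau_*$.

*Step 1: choice of the parameters.* Choose $r_0>0$ with $4\operatorname{vol}\{|x|<r_0\}\le\eta W$, and then $b$ with
$$2dA/b\le\eta(r_0/2)^q.\tag{4.4}$$
The integral $\int p_{A,a,b}(|x|^q)\,dx$ is bounded and convex in $a$, and its infimum is at most $W$. So it is at most $(1+\eta)W$ for some $a\in(0,1)$. Then choose $r_1>r_0$ with $4\int_{|x|\ge r_1}e^{-(1-a)|x|^q}dx\le\eta W$.

Define $G^x\in\mathcal G_b$ and $\bar p(x)$ as follows.

- For $|x|<r_0$, let $G^x=0$ and $\bar p(x)=4$.
- For $|x|\ge r_1$, let $G^x=0$ and $\bar p(x)=4e^{-(1-a)|x|^q}$.
- Cut the remaining annulus into finitely many shells. On a shell with inner radius $\varrho$, let $\bar p$ be a constant slightly larger than $p_{A,a,b}(\varrho^q)$, and let $G^x$ be given by Lemma 4.3 with $\mu=\varrho^q$.

With thin enough shells we have $\int\bar p<(1+4\eta)W$. By (4.2) and Lemma 4.3, for all $x,u,v$,
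$$(\Psi-G^x)(v)-(\Psi-G^x)(u)\le b^d\bar p(x)+\mathbf 1_{\{|x|\ge r_0\}}\big\{aQ_{|x|^q}(u)+(1-a)Q_{|x|^q}(v)\big\}.\tag{4.5}$$

Now let $\Omega^2=\tau\log n$, and define $\delta,h,R$ by
$$\delta:=\Big(\frac{c_*\gamma}{tD}\Big)^{\frac1{1+\theta}},\qquad Ah^2=2d\,\delta,\qquad(hR)^{-q}=\frac dq\,\delta .\tag{4.6}$$
Then $R^d=c_*A^{d/2}\delta^{-\theta}$, so that $R^dW/t=D\delta$. Both $R$ and $hR$ tend to infinity, and $R^d\lesssim n^{\tau_*/4}$. In (1.2) we take $G_z:=G^{z/R}$.

*Step 2: the bias.* For $f\in\mathcal F$, put $u_j:=(t\int_{C_j}f)^{1/2}$ and $u^z:=(u_{z+j})_{j\in\Lambda_b}$. The counts $N_j$ are independent Poisson variables with means $\lambda_j=u_j^2/\Omega^2$. By (1.1),
$$\Theta(f):=\mathbb E_f\widehat\Theta=\log(th^d)-\frac1t\sum_jF(u_j)+\frac1{tb^d}\sum_zG_z(u^z).$$

Let $f_h$ be obtained by averaging $f$ over each cell, so that $H(f_h)=\log(th^d)-t^{-1}\sum_ju_j^2\log u_j^2$. The uniform law on the unit cube satisfies $\operatorname{Ent}(g^2)\le2\pi^{-2}\int|\nabla g|^2$ (Bakry, Gentil and Ledoux, 2014, Sections 5.2 and 5.7). Applying this in each cell gives
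$$0\le H(f_h)-H(f)\le\frac{h^2I(f)}{2\pi^2}.\tag{4.7}$$
Each site lies in $b^d$ windows, so (4.1) yields
$$H(f_h)-\Theta(f)=\frac1{tb^d}\sum_z(\Psi-G_z)(u^z).$$
Apply (4.5) to the arrays of any two members of $\mathcal F$. For large $n$, the oscillation (supremum minus infimum) of the last display over $\mathcal F$ is at most
$$\frac1t\sum_z\bar p(z/R)+\sup_{\mathcal F}B(f)\le(1+4\eta)D\delta+\sup_{\mathcal F}B(f),\tag{4.8}$$
where
$$B(f):=\frac1{tb^d}\sum_{|z|\ge r_0R}\big\{A\mathcal E(u^z)+|z/R|^q|u^z|^2\big\}.$$

These windows contain only sites with $|j|\ge r_0R/2$. Write $\sum'$ for a sum over such sites. An edge lies in at most $b^d$ windows, and exactly $b^{d-1}$ windows contain a given endpoint of it but not the other. Hence
$$b^{-d}\sum_{|z|\ge r_0R}\mathcal E(u^z)\le{\sum_j}'\sum_i(u_{j+e_i}-u_j)^2+\frac{2d}b{\sum_j}'u_j^2 .$$
By (4.4), $A$ times the last term is at most $\eta\sum'|j/R|^qu_j^2$. By the triangle inequality in $L^2(C_j)$,
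$$(u_{j+e_i}-u_j)^2\le t\int_{C_j}\big|\sqrt{f(x+he_i)}-\sqrt{f(x)}\big|^2dx\le th^2\int_0^1\!\int_{C_j+yhe_i}|\partial_i\sqrt f|^2\,dx\,dy .$$
Let $\varrho_n:=r_0hR/4$. Using (4.6), we obtain for large $n$
$$B(f)\le(1+2\eta)\,\delta\int_{|x|\ge\varrho_n}\Big\{2d\,|\nabla\sqrt f|^2+\frac dq|x|^qf\Big\}dx.\tag{4.9}$$

The same integral over all of $\mathbb R^d$ is $\mathcal L(f):=\frac d2I(f)+\frac dqm(f)\le\theta S$. On the other hand, the arithmetic–geometric mean inequality and homogeneity give $\mathcal L(g)\ge\theta S_0\int g$ for all $g\ge0$. Take $g=\chi^2f$, where $0\le\chi\le1$ equals one for $|x|\le\varrho_n/2$, vanishes for $|x|\ge\varrho_n$, and satisfies $|\nabla\chi|\le2/\varrho_n$. Uniformly on $\mathcal F$, we have $\int g\to1$, and $\mathcal L(g)$ is at most the integral over $\{|x|<\varrho_n\}$ plus $O(1/\varrho_n)$. The integral in (4.9) is therefore at most $\theta D+o(1)$.

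Combining (4.7)–(4.9), the oscillation of $H-\Theta$ over $\mathcal F$ is, for large $n$, at most
$$2\ell_n:=(1+4\eta)\Big(1+\frac S{AD}\Big)(1+\theta)D\delta .$$
We take the midpoint of the range of $H-\Theta$ as the centering constant. Then
$$|\widetilde H-H(f)|\le\ell_n+|\widehat\Theta-\Theta(f)|.\tag{4.10}$$

*Step 3: the fluctuations.* Fix $r\ge2$. We use Rosenthal's inequality: for independent centered variables,
$$\mathbb E\Big|\sum Y_j\Big|^r\le C_r\Big\{\Big(\sum\mathbb EY_j^2\Big)^{r/2}+\sum\mathbb E|Y_j|^r\Big\}.$$

The last sum in (1.2) has $O(R^d)$ nonzero terms. It involves finitely many functions $G^x$, which do not depend on $n$. By Lemma 4.1(a) and $\sum\xi_j^2\le1$, each term is $\lesssim e^{\Omega^2/8}=n^{\tau/8}$ in absolute value. The terms split into $b^d$ families of independent variables. So the centered sum has $L^r$ norm $\lesssim n^{\tau/8}R^{d/2}$.

Next write $\widehat F=\widehat F_1+\widehat F_2$, where $\widehat F_2(k):=4\int_1^\Omega\{c_k(\omega)-1\}\omega^{-3}d\omega$. By Lemma 4.1(a), $|\widehat F_2(k)|\lesssim n^{\tau/8}\mathbf 1\{k\ge1\}$. Also
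$$\sum_j\mathbb P(N_j\ge1)\le CR^d+n\,\mathbb P(|X_1|>hR)\le CR^d+Cn\delta\le CR^d .$$
Thus the centered sum $\sum_j\widehat F_2(N_j)$ also has $L^r$ norm $\lesssim n^{\tau/8}R^{d/2}$.

Finally $\widehat F_1(0)=0$, and Lemma 4.1(b) gives $|\widehat F_1(k+1)-\widehat F_1(k)|\le C\log(n+k)$. It follows that
$$\mathbb E\big|\widehat F_1(N_j)-\mathbb E\widehat F_1(N_j)\big|^r\lesssim\lambda_j+\lambda_j^{r/2}.$$
For $\lambda_j\le1$ this uses $\mathbb EN_j^{2r}\le C\lambda_j$. For $1<\lambda_j\le n$, compare $N_j$ with an independent copy and apply the Cauchy–Schwarz inequality. Since $\sum\lambda_j\le n$, the centered sum $\sum_j\widehat F_1(N_j)$ has $L^r$ norm $\lesssim\sqrt n$.

Altogether, uniformly on $\mathcal F$,
$$\|\widehat\Theta-\Theta(f)\|_r\lesssim\frac{n^{(\tau+\tau_*)/8}+\sqrt n}n=n^{-\frac1{1+\theta}-\frac{\tau_*-\tau}8}+n^{-1/2}.$$
As $\tau<\tau_*$ and $\theta>1$, this is $O(n^{-\beta}\ell_n)$ for some $\beta>0$ that does not depend on $r$.

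*Step 4: conclusion.* By (1.3) and (4.10),
$$|\widehat H_n-H(f)|\le\ell_n+\mathbb E\big[|\widehat\Theta-\Theta(f)|\mid X_1,\dots,X_n\big]+C\,\mathbb P(\nu>n),$$
and $\mathbb P(\nu>n)\le e^{-cn^{1/3}}$. By the inequalities of Jensen and Markov, $|\widehat H_n-H(f)|$ exceeds $(1+\eta)\ell_n$ with probability $O(n^{-\beta r})$, for every $r$. Since
$$(1+\theta)D\delta\sim2(\tau_*/\tau)^{1/(1+\theta)}L_n(\gamma),$$
it suffices to take $\eta$ small and $\tau$ close to $\tau_*$. ∎

### The lower bound

**Proposition 4.6.** *Let $0<\gamma<\limsup_{A\to\infty}A^{d/2}W(A)$. For large $n$, there are priors $\Pi_0,\Pi_1$ on $\mathcal F$ and a number $y_n$ such that*
$$H(f)\le y_n\quad\Pi_0\text{-a.s.},\qquad H(f)\ge y_n+2L_n(\gamma)\quad\Pi_1\text{-a.s.},$$
*and the total variation distance between the two resulting laws of $(X_1,\dots,X_n)$ tends to zero.*

*Proof.* Fix $\rho\ge1$, $A>\max(1,C_\rho)$, $0<W'<W(A)$, $0<D'<D$ and $\tau>\tau_*$. They are specified at the end of Step 3.

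*Step 1: a profile of twins.* Choose $b$ with $\inf_a\int p_{A,a,b}(|x|^q)\,dx>W'$. A *profile* assigns twins $(U_x,V_x)$ to each $x\in\mathbb R^d$. The assignment must be constant on each of finitely many dyadic cubes whose closures avoid the origin, and zero elsewhere. To a profile we attach the numbers
$$\Delta:=b^{-d}\!\int\mathbb E[\Phi(U_x)-\Phi(V_x)]\,dx,\qquad\mathcal M:=b^{-d}\!\int|x|^q\,\mathbb E|U_x|^2dx,$$
$$E_0:=b^{-d}\!\int\mathbb E\,\mathcal E(U_x)\,dx,\qquad E_1:=b^{-d}\!\int\mathbb E\,\mathcal E(V_x)\,dx .$$
Mixtures of twins are twins. So the points $(z_0,z_1)$ with $z_i=\Delta-AE_i-\mathcal M$ form a convex subset of the plane.

For each $a\in[0,1]$, this set contains a point with $az_0+(1-a)z_1>W'$. To see this, choose on each small cube twins that are nearly optimal for the largest value of $|x|^q$ there. This gives lower Riemann sums for $\int p_{A,a,b}(|x|^q)\,dx$. By the separation theorem, the set must meet the quadrant $(W',\infty)^2$. Hence some profile satisfies, with $E:=\max(E_0,E_1)$,
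$$\Delta\ge W'+AE+\mathcal M\ge(1+\theta)\Big\{W'\Big(\frac{2AE}d\Big)^{d/2}\Big(\frac{q\mathcal M}d\Big)^{d/q}\Big\}^{\frac1{1+\theta}}.\tag{4.11}$$
The second step is the weighted arithmetic–geometric mean inequality. Since $\Delta>0$, both $E$ and $\mathcal M$ are positive.

*Step 2: the priors.* In this proof, put $n'=n+n^{2/3}$, $\Omega^2=\tau\log n$ and $t=n'\Omega^2$. Define $h$ and $R$ by
$$\frac{4e^{1/\rho}R^dE}{th^2}=D'=\frac{h^qR^{d+q}\mathcal M}t.\tag{4.12}$$
Eliminating $h$ gives $R^{d(1+\theta)}(4e^{1/\rho}E)^{d/2}\mathcal M^{d/q}=(tD')^\theta$. So $R^d$ equals $n^{\tau_*/4}$ up to logarithmic factors, and $hR\to\infty$. By (4.11),
$$\frac{R^d\Delta}t\ge(1+\theta)\Big(\frac{c_*\,e^{-d/(2\rho)}A^{d/2}W'D'^{\,\theta}}t\Big)^{\frac1{1+\theta}}.\tag{4.13}$$

Tile $\mathbb Z^d$ by the blocks $z+\Lambda_b$, $z\in b\mathbb Z^d$. Call a block *active* if $z/R$ lies in one of the cubes of the profile. We form a random array $u$ that vanishes off the active blocks and is independent from block to block.

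- With probability $1-1/\log n$, an active block carries a copy of $U_{z/R}$ under hypothesis 0, and a copy of $V_{z/R}$ under hypothesis 1.
- With probability $1/\log n$, under either hypothesis, its entries $u_j^2$ are independent with density $3(1+y)^{-4}$ on $(0,\infty)$.

Since $S-D'>S_0$, cutting off and dilating a near minimizer in the definition of $S_0$ gives a compactly supported density $f_*$ with $I(f_*)=m(f_*)<S-D'$. Put
$$g(x):=\frac{g_u(x/h)}{th^d},\qquad\varpi:=\int g=\frac{|u|^2}t,\qquad f:=\frac{f_*+g}{1+\varpi}.$$

*Step 3: the constraints and the entropy.* The entries of $u$ are nonnegative, so $\mathcal E(u)$ is at most the sum of the energies of the blocks. The blocks of the second kind form a vanishing proportion, and their contributions are integrable. By the law of large numbers, under hypothesis $i$,
$$\mathcal E(u)\le R^d(E+o_P(1)),\qquad\sum_j|j|^qu_j^2=R^{d+q}(\mathcal M+o_P(1)),\qquad\Phi(u)=R^d(\varphi_i+o_P(1)),$$
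where $\varphi_0-\varphi_1=\Delta$. All active sites have $|j|\ge cR$. Lemma 4.4 and (4.12) therefore give $I(g)\le D'+o_P(1)$ and $m(g)=D'+o_P(1)$. By subadditivity, $f\in\mathcal F$ with probability tending to one.

From $\log(1+y)\le\sqrt y$ we get
$$0\le H(f_*)+H(g)-H(f_*+g)\le2\int\sqrt{f_*g}\le C\sqrt\varpi\,e^{-cR}.$$
The last step holds because, in units of $h$, the support of $f_*$ lies within distance $o(R)$ of the origin, while $K$ has exponential tails. Consequently
$$H(f)=\frac{H(f_*)+\varpi\log(th^d)+H(g_u)/t}{1+\varpi}+\log(1+\varpi)+o_P(R^d/t).$$
The mean of $\varpi$ is $O(R^d/t)=o(1)$, and it is the same under both hypotheses. Its standard deviation is $O(R^{d/2}/t)$, and $\log(th^d)=O(\log n)$. Also $H(g_u)=O_P(R^d)$ by Lemma 4.4. So, for a deterministic $H_n^\circ$ common to both hypotheses,
$$H(f)=H_n^\circ+H(g_u)/t+o_P(R^d/t).$$

By Lemma 4.4, $H(g_u)\le R^d(-\varphi_0+C_\rho E+o_P(1))$ under hypothesis 0, and $H(g_u)\ge R^d(-\varphi_1+o_P(1))$ under hypothesis 1. By (4.11), $E\le\Delta/A$. Thus, with probability tending to one, the entropies lie on opposite sides of a deterministic gap of length
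$$\big(1-C_\rho/A-o(1)\big)R^d\Delta/t .$$
In view of (4.13), this exceeds $2L_n(\gamma)$ if we first take $\rho$ large, then take $A$ large along a sequence realizing the upper limit, and then take $W',D',\tau$ close to $W(A),D,\tau_*$.

Let $\Pi_i$ be the law of $f$ under hypothesis $i$, conditioned on $f\in\mathcal F$ and on the corresponding entropy bound. This conditioning changes total variation distances by $o(1)$, so we may ignore it from now on.

*Step 4: the hypotheses cannot be distinguished.* Given $u$, let $N_j$ be independent Poisson variables with means $u_j^2/\Omega^2$. Draw $N_j$ points from the density $h^{-d}K_j(\cdot/h)$ for each $j$, and add a Poisson process of intensity $n'f_*$. The result is a Poisson process of intensity $n'(1+\varpi)f$. With probability tending to one it has at least $n$ points, and $n$ of them taken in random order form a sample from $f$. This construction uses $u$ only through $(N_j)$. It is therefore enough to compare the two laws of $(N_j)$.

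Let $P_0,P_1$ be the laws of the counts $k=(k_j)$ in one active block. By Lemma 4.1(c) and the definition of twins, all frequency vectors $\omega\in\mathbb R^{\Lambda_b}$ with $|\omega|\le\Omega$ cancel in $P_0(k)-P_1(k)$. Hence
$$|P_0(k)-P_1(k)|\le2\int_{|\omega|>\Omega}e^{-|\omega|^2/8}d\omega\lesssim n^{-\tau/8}.$$
Twins have moments of all orders, so also $|P_0(k)-P_1(k)|\le C_r(1+|k|)^{-r}$ for every $r$.

A Poisson variable with mean in $[l,l+1]$ equals $l$ with probability at least $c(1+l)^{-1/2}$. The blocks of the second kind thus ensure that
$$1/P_0(k)\lesssim\prod_j(1+k_j)^5 .$$
Interpolating between the two bounds on the difference, we obtain, for every $\eta\in(0,1)$,
$$\sum_k\big(\sqrt{P_0(k)}-\sqrt{P_1(k)}\big)^2\le\sum_k\frac{(P_0(k)-P_1(k))^2}{P_0(k)}\lesssim n^{-(1-\eta)\tau/4}.$$
The squared Hellinger distance is subadditive over independent blocks, and the number of active blocks is $O(R^d)\lesssim n^{\tau_*/4}$. Choose $\eta$ with $(1-\eta)\tau>\tau_*$. The Hellinger distance between the two laws of $(N_j)$ then tends to zero, and so does the total variation distance. ∎

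### Proof of Theorem 2.1

Let $\mathbb P_0,\mathbb P_1$ be the two laws of the sample in Proposition 4.6. Any estimator $T_n$ satisfies
$$2\sup_{\mathcal F}\mathbb E_f|T_n-H(f)|\ge\int\big\{(T_n-y_n)_++(y_n+2L_n(\gamma)-T_n)_+\big\}\,d(\mathbb P_0\wedge\mathbb P_1)\ge(2-o(1))L_n(\gamma).$$
So the minimax $L^r$ risk is at least $(1-o(1))L_n(\gamma)$ for every $\gamma<\limsup A^{d/2}W(A)$.

The estimators (1.3) are uniformly bounded. By Proposition 4.5, the same risk is at most
$$(1+o(1))\Big(1+\frac S{AD}\Big)L_n\big(A^{d/2}W(A)\big)$$
for every $A\ge1$. Taking $A=1$ shows that the upper limit of $A^{d/2}W(A)$ is finite. Letting $A\to\infty$ shows that it does not exceed the lower limit. Hence $\Gamma$ exists, and the two bounds on the risk agree. By Lemma 4.2, $\Gamma>0$. ∎

### Proof of Theorem 2.2

(i) By Proposition 4.5 and Theorem 2.1, for each integer $k$ there is a sequence of estimators such that
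$$\sup_{\mathcal F}\mathbb P_f\big(|\widehat H_n-H(f)|>(1+1/k)L_n\big)\le n^{-k}\qquad\text{for }n\ge n_k .$$
Take $n_k$ increasing, and use the $k$-th sequence for $n_k\le n<n_{k+1}$. This gives (2.1). The almost sure statement follows from the Borel–Cantelli lemma.

(ii) Apply Proposition 4.6 with $\gamma<\Gamma$ such that $L_n(\gamma)\ge(1-\varepsilon)L_n$. The coverage assumption gives
$$\mathbb P_0(\inf\mathcal I_n\le y_n)\ge1-\alpha-o(1),\qquad\mathbb P_1\big(\sup\mathcal I_n\ge y_n+2L_n(\gamma)\big)\ge1-\alpha-o(1).$$
In the second bound we may replace $\mathbb P_1$ by $\mathbb P_0$. Hence $\mathcal I_n$ has length at least $2L_n(\gamma)$ with $\mathbb P_0$-probability at least $1-2\alpha-o(1)$. Since $\mathbb P_0$ is an average of the laws $\mathbb P_f$, $f\in\mathcal F$, the claim follows. ∎

### Proof of Proposition 2.4

Take $\Omega^2=\tau\log n$ with $\tau<\tau_*$, and put
$$\delta:=\Big(\frac{c_*\overline\Gamma}{tS}\Big)^{\frac1{1+\theta}},\qquad h^2=\pi^2d\,\delta,\qquad(hR)^{-q}=\frac dq\,\delta .$$
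When all $G_z=0$, we have $H(f_h)-\Theta(f)=t^{-1}\sum_j\psi(u_j)$. Use (4.7), and use (4.2) with $\mu=\inf_{x\in C_j}|x/(hR)|^q$ at site $j$. This gives
$$-\frac d2S\delta\le H(f)-\Theta(f)\le\frac dqS\delta+(1+o(1))\frac{4R^d}t\int e^{-|x|^q}dx=\Big(\frac dq+1+o(1)\Big)S\delta .$$
With the centering constant $\frac12(1+\frac dq-\frac d2)S\delta$, the bias is at most $\frac12(1+\theta+o(1))S\delta$. Steps 3 and 4 of the proof of Proposition 4.5 apply unchanged, and taking $\tau$ close to $\tau_*$ proves the first claim.

Theorem 2.1 now implies $\Gamma(S-S_0)^\theta\le\overline\Gamma S^\theta$ for every $S>S_0$. Letting $S\to\infty$ gives $\Gamma\le\overline\Gamma$. ∎
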